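\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,hyperref}
\usepackage[letterpaper, portrait, margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\So}{\mathrm{S}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Banach lattices that split into two dispersed subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the infinite dimensional version of Kashin's theorem, $L_2$ is a direct sum of two dispersed subspaces. We ask whether this property characterizes Hilbert spaces among order continuous Banach lattices, and show that it does not. We find all order continuous Orlicz spaces on $[0,1]$ that split in this way. For example, if $1<p<2$, then $L^p(\log L)^{-\alpha}$ splits exactly when $\alpha>1$. Both summands can be chosen to do stable phase retrieval, and the same criterion governs finite dimensional Kashin decompositions with uniformly bounded projections. We also determine the fundamental functions of the rearrangement invariant spaces that split.

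MSC2020 46B42, 46E30, 46B09, 46B07.
\end{abstract}

\section{Introduction and preliminaries}

A closed subspace of a Banach lattice is \emph{dispersed} if no normalized disjoint sequence approaches it. Such subspaces, together with the disjointly non-singular (DNS) operators, were introduced by Gonz\'alez, Mart\'inez-Abej\'on and Martin\'on \cite{gmm}. Bilokopytov \cite{b22,b25} described both notions on an order continuous Banach lattice $F$ by means of the unbounded norm topology $\tau_F$, which is an abstract form of convergence in measure. A subspace is dispersed when $\tau_F$ and the norm induce the same topology on it. An operator $T$ is DNS when it \emph{complements} $\tau_F$, that is, when no normalized $\tau_F$-null net has a norm-null image under $T$ (see \cite[Theorem 4.8 and Corollary 4.9]{b25}).

In this description $\tau_F$ is complemented by a semi-norm. We ask whether it can be complemented by \emph{a copy of itself}, namely by its image under an automorphism of the Banach space $F$. For rearrangement invariant spaces this amounts to asking whether $F$ \emph{splits}, by which we mean that $F$ is a direct sum of two dispersed subspaces. The space $L_2$ splits, by Krivine's infinite dimensional version \cite{kri} of Kashin's theorem \cite{kas}. No other $L_p$ with $1\le p<\infty$ does (see \cite{gmm} or \cite[Theorem 2.1]{fopt}). This leads to the following question, which we have not found in the literature.
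\begin{center}
\emph{Must an order continuous Banach lattice that splits be an $L_2$-space?}
\end{center}

The answer is negative. We prove (Theorem \ref{orlicz}) that an order continuous Orlicz space on $[0,1]$ splits if and only if it is given by an Orlicz function $M$ for which $M(u)/u^2$ is non-increasing and
\begin{equation}\label{crit}
\sup_{u\ge 1}\ \frac{1}{M(u)}\int_1^u v^2M\left(\frac uv\right)\,d\left(-\frac{M(v)}{v^2}\right)<\infty .
\end{equation}
Apart from the case of $L_2$, this says that $M(e^x)e^{-2x}$ is a multiple of the tail of an O-subexponential distribution in the sense of \cite{sw}. The functions $u^p(\log u)^{-\alpha}$ qualify exactly when $1<p<2$ and $\alpha>1$, or $p=2$ and $\alpha\ge0$. The criterion follows from a description of all pairs of $2$-concave Orlicz spaces in which one is isomorphic to a dispersed subspace of the other (Theorem \ref{pair}). Condition \eqref{crit} also characterizes the fundamental functions of the rearrangement invariant spaces that split (Theorem \ref{ri}). Finally, it is equivalent to a non-Euclidean Kashin theorem (Theorem \ref{finite}): the spaces $L_M^{2n}$ decompose, with uniformly bounded projections, into two $n$-dimensional subspaces on which the norm is uniformly equivalent to that of $L_1$.

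The closest earlier work known to us is that of Astashkin \cite{ast}. He showed that if $M$ is regularly varying of order $p\in(1,2)$, then $L_M$ has a dispersed subspace whose ball is not equi-integrable precisely when $t^{-1/p}\in L_M$. In the example above this is the same threshold $\alpha>1$. (For recent work on equi-integrable balls see \cite{cg}.) We show that these spaces contain a dispersed copy of the whole space. Stochastic embeddings of Orlicz spaces go back to Bretagnolle and Dacunha-Castelle \cite{bdc}; see also \cite[Section 8]{jmst}. Our random series and random matrices are variants of those used by Johnson and Schechtman \cite{js82} and Pisier \cite{p83} to embed $\ell_p^n$. The relation between Orlicz norms and combinatorial averages is due to Kwapie\'n and Sch\"utt \cite{ks}. The norm estimate in Section \ref{fin} adapts the light and heavy couples argument of Kahn and Szemer\'edi \cite{fks}.

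Section \ref{gen} contains a general obstruction to splitting and several reformulations of this property. Section \ref{emb} treats embeddings between Orlicz spaces, Section \ref{spl} answers the question, and Section \ref{fin} is devoted to finite dimensions.\medskip

Scalars are real, and $\So_F$ is the unit sphere of $F$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the spaces and operators fixed in the context, and $a\asymp b$ if $a\lesssim b\lesssim a$. An \emph{r.i.\ space} is an order continuous rearrangement invariant Banach function space $F$ on $[0,1]$ with $\|\one\|=1$, so that $\|\cdot\|_1\le\|\cdot\|\le\|\cdot\|_\infty$. We freely replace $[0,1]$ with any other standard non-atomic probability space, and we identify spaces that differ by an equivalent norm. Standard facts about Banach lattices and Orlicz spaces can be found in \cite{lt} and \cite{kr}.

On an r.i.\ space $\tau_F$ is the topology of convergence in measure. Put
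$$\psi(t):=t^2\wedge1 .$$
Then $\psi(t)\le|t|$, and $f_\alpha\to0$ in measure iff $\int\psi(f_\alpha)\to0$. Consequently, an operator $J$ from a Banach space $H$ into an r.i.\ space is an isomorphism onto a dispersed subspace iff there is $\delta>0$ such that
\begin{equation}\label{de}
\int\psi(Jh)\ge\delta\quad\text{whenever }\|h\|\ge1 .
\end{equation}
We call such a $J$ a \emph{dispersed embedding}. It is enough to check \eqref{de} on $\So_H$.

The \emph{juxtaposition} of $f_1,\dots,f_n\in F$ is the function $f$ which carries a compressed copy of $f_k$ on the $k$-th of $n$ equal subintervals. It satisfies $\|f\|\le\sum_k\|f_k\|$ and $\int\psi(f)=\frac1n\sum_k\int\psi(f_k)$.

We will need the following classical estimate three times.

\begin{lemma}\label{low}
Let $Y=\sum_kY_k$ be an almost surely convergent sum of independent symmetric random variables, and let $v:=1\wedge\sum_k\Ex\psi(Y_k)$. Then $\Ex\psi(Y)\ge v/20$.
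\end{lemma}
\begin{proof}
Since $\int_0^1(1-\cos 2st)\,ds=1-\frac{\sin 2t}{2t}\ge\frac12\psi(t)$, there is $s\in[0,1]$ such that $\sum_k\Ex(1-\cos2sY_k)\ge v/2$. Also, $(\Ex\cos sY_k)^2\le1-\frac12\Ex(1-\cos2sY_k)$. Hence $\Ex\cos sY=\prod_k\Ex\cos sY_k\le e^{-v/8}$. As $1-\cos st\le2\psi(t)$, we get $\Ex\psi(Y)\ge\frac12(1-e^{-v/8})\ge v/20$.
\end{proof}

\section{Splitting and complementary topologies}\label{gen}

We begin with an obstruction, which explains the lack of classical examples. It rests on Rosenthal's theorem \cite[Theorems 8 and 13]{ros}: if $1\le p<2$, $\mu$ is a probability measure, and norm convergence agrees with convergence in measure on a subspace of $L_p(\mu)$, then this subspace embeds into an $L_r$-space for some $r\in(p,2]$.

\begin{proposition}\label{obs}
Let $F$ be an order continuous Banach lattice which is a sum, not necessarily direct, of finitely many dispersed subspaces. Then $F$ is reflexive and $2$-concave. If $F$ is $p$-convex, where $1\le p<2$, then it is $s$-convex for some $s>p$.
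\end{proposition}
\begin{proof}
Let $F$ be $p$-convex with $1\le p<2$; this is always so for $p=1$. Let $E$ be a separable dispersed subspace. The closed sublattice generated by $E$ has a weak unit. Applying \cite[Theorem 1.b.14]{lt} to its $p$-concavification, we embed this sublattice continuously as an ideal of $L_p(\mu)$, for a probability measure $\mu$. On $E$ norm convergence agrees with convergence in measure, and hence also with convergence in $L_p(\mu)$. By Rosenthal's theorem $E$ is reflexive, has cotype $2$, and has some type greater than $p$. Each of these three properties is separably determined, so every dispersed subspace of $F$ has them.

Thus $F$ is a quotient of a reflexive space $G$ of cotype $2$ and type $r>p$. Then $F$ is reflexive and has type $r$, so it is $s$-convex for $s<r$ (see \cite[Section 1.f]{lt}). A space of non-trivial type is $K$-convex \cite{p82}, and so $G^*$ and its subspace $F^*$ have type $2$. Hence $F$ has cotype $2$, i.e.\ it is $2$-concave.
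\end{proof}

A $2$-convex and $2$-concave Banach lattice is lattice isomorphic to an $L_2$-space. So any other order continuous Banach lattice that splits has no largest exponent of convexity.

Recall that a subspace $E$ does \emph{stable phase retrieval (SPR)} if $\|f-g\|\wedge\|f+g\|\lesssim\big\||f|-|g|\big\|$ for $f,g\in E$. By \cite[Theorem 3.4]{fopt} this holds iff $\big\||f|\wedge|g|\big\|$ is bounded away from $0$ for $f,g\in\So_E$. An operator $T$ is \emph{$2$-DNS} if $\|Tf\|\vee\|Tg\|$ is bounded away from $0$ for disjoint $f,g\in\So_F$. A closed subspace is dispersed iff its quotient map is DNS, and it does SPR iff this map is $2$-DNS (see \cite[Sections 2 and 3]{b25}).

\begin{theorem}\label{equiv}
For an r.i.\ space $F$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $F$ splits;
\item[(ii)] $F$ is a direct sum of finitely many dispersed subspaces;
\item[(iii)] A net $(f_\alpha)$ is norm-null provided that $(Tf_\alpha)$ is $\tau_F$-null for every $T\in\Lo(F)$;
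\item[(iv)] There is an invertible $U\in\Lo(F)$ such that for no net $(f_\alpha)\subset\So_F$ are both $(f_\alpha)$ and $(Uf_\alpha)$ $\tau_F$-null;
\item[(v)] $F$ is isomorphic to a dispersed subspace of itself;
\item[(vi)] $F$ is a direct sum of two SPR subspaces, each isomorphic to $F$;
\item[(vii)] There is a projection $P\in\Lo(F)$ such that $P$ and $\Id-P$ are both $2$-DNS.
\end{itemize}
\end{theorem}
\begin{proof}
(vi)$\Rightarrow$(vii)$\Rightarrow$(i) hold because $\|Pf\|\asymp d(f,\ker P)$ for a bounded projection $P$, and (i)$\Rightarrow$(ii) is obvious. For (ii)$\Rightarrow$(iii) let $T$ run over the projections onto the summands.

(iii)$\Rightarrow$(v): There are $T_1,\dots,T_n\in\Lo(F)$ and $\delta>0$ such that $\max_k\int\psi(T_kf)\ge\delta$ for all $f\in\So_F$. Indeed, otherwise the counterexamples would form a net violating (iii). The juxtaposition of $T_1f,\dots,T_nf$ defines a dispersed embedding. The same argument with $T_1=\Id$ and $T_2=U$ proves (iv)$\Rightarrow$(v).

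(v)$\Rightarrow$(iv): Take $U:=\Id+J$, where $J$ is a dispersed embedding with $\|J\|<1$.\medskip

(v)$\Rightarrow$(vi): Let $J\in\Lo(F)$ be a dispersed embedding. There is $\delta>0$ such that for every $f\in\So_F$ the set $\{|Jf|\ge\delta\}$ has measure at least $\delta$. Let $\Omega:=[0,1]^3\times[-1,1]^2$ with the uniform probability, and define $S:F\to F(\Omega)$ by
$$Sf(t_0,t_1,t_2,s_1,s_2):=f(t_0)+s_1Jf(t_1)+s_2Jf(t_2).$$
Let $R:F(\Omega)\to F$ integrate out all variables except $t_0$. Then $RS=\Id$, and so $F(\Omega)=E\oplus K$, where $E:=SF\cong F$ and $K:=\ker R$.

Take $f,g\in\So_F$, and fix $t_0,t_1,t_2$ with $|Jf(t_1)|\ge\delta$ and $|Jg(t_2)|\ge\delta$. Each of the events $|Sf|<\delta/4$ and $|Sg|<\delta/4$ has probability at most $1/4$ with respect to $(s_1,s_2)$. Therefore $|Sf|\wedge|Sg|\ge\delta/4$ on a set of measure at least $\delta^2/2$. Thus $\big\||e|\wedge|e'|\big\|\ge r:=\delta^3/(8\|S\|)$ for all $e,e'\in\So_E$, and $E$ does SPR.

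The functions in $F(\Omega)$ which are odd in $s_1$ belong to $K$ and form a copy of $F$. The functions in $K$ which are even in $s_1$ form a copy of $K$, via the substitution $s_1\mapsto2|s_1|-1$. Hence $K\cong F\oplus K\cong F$. Choose an isomorphism $G:K\to E$ with $\|Gk\|\ge(1+8/r)\|k\|$. Then $E':=\{k+Gk,\ k\in K\}$ is a complement of $E$ isomorphic to $F$. If $\|k+Gk\|=1$, then $\|k\|\le r/8$, and so $k+Gk$ is within $r/4$ of $\So_E$. It follows that $\big\||e|\wedge|e'|\big\|\ge r/2$ for $e,e'\in\So_{E'}$, and $E'$ does SPR as well.
\end{proof}

For $F=L_p$, the fact that a dispersed subspace has an SPR copy is \cite[Corollary 4.8]{fopt}. The proof above uses rearrangement invariance in an essential way.

\begin{question}
Is there an order continuous Banach lattice which is a direct sum of three dispersed subspaces, but not of two?
\end{question}

\section{Dispersed embeddings of Orlicz spaces}\label{emb}

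In view of Proposition \ref{obs} only $2$-concave spaces concern us. Let $\Oo$ be the set of even convex functions $M:\R\to[0,\infty)$ such that $M(u)=u^2$ on $[0,1]$ and $M(u)/u^2$ is non-increasing on $(0,\infty)$. For $M\in\Oo$ and $\lambda\ge1$ we have
\begin{equation}\label{basic}
\begin{gathered}
\lambda M(u)\le M(\lambda u)\le\lambda^2M(u),\qquad M(uv)\le M(u)(1+v^2),\\
M\Big(\sum_{k=1}^mu_k\Big)\le m\sum_{k=1}^mM(u_k).
\end{gathered}
\end{equation}
The last inequality holds because $\sqrt M$ is subadditive. The space $L_M$ carries the Luxemburg norm, so that $\|f\|_M=1$ iff $\int M(f)=1$.

\begin{lemma}\label{fund}
Let $F$ be a $2$-concave r.i.\ space. There is $M\in\Oo$ such that $F$ and $L_M$ have equivalent fundamental functions. If $F$ is an Orlicz space, then $F=L_M$.
\end{lemma}
\begin{proof}
Let $\varphi(t):=\|\one_{[0,t]}\|$. The function $\varphi(t)/t$ is non-increasing, and $2$-concavity gives $\varphi(t)^2/t\lesssim\varphi(s)^2/s$ for $t\le s$. Hence
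$$M_0(u):=u^2\wedge\sup_{0<t\le1}\frac{u\varphi(t)\wedge u^2\varphi(t)^2}{t},\qquad u\ge0,$$
satisfies $M_0(1/\varphi(s))\asymp1/s$. Moreover, $M_0(u)=u^2$ on $[0,1]$, the ratio $M_0(u)/u$ is non-decreasing, and $M_0(u)/u^2$ is non-increasing. It follows that $M(u):=2\int_0^{|u|}M_0(t)\frac{dt}t$ belongs to $\Oo$ and $M_0\le M\le2M_0$ on $[0,\infty)$. By \eqref{basic} we get $\varphi(s)\asymp1/M^{-1}(1/s)$. Finally, an Orlicz space is determined by its fundamental function.
\end{proof}

For $M\in\Oo$ let $\sigma_M$ be the probability measure on $[1,\infty]$ with $\sigma_M(u,\infty]=M(u)/u^2$ for $u>0$. It has no atoms in $[1,\infty)$, and it has an atom at $\infty$ iff $L_M=L_2$. For $M,N\in\Oo$ and $u>0$ define
\begin{equation}\label{conv}
(M*N)(u):=u^2\cdot(\sigma_M\otimes\sigma_N)\{(w,v),\ wv>u\}=\int v^2M\left(\frac uv\right)d\sigma_N(v),
\end{equation}
where the integrand equals $u^2$ at $v=\infty$. Extend $M*N$ to an even function vanishing at $0$. Clearly, $M*N=N*M\ge M$, and $M*N$ increases on $[0,\infty)$. The part of the integral over $v>u$ equals $N(u)$, so \eqref{crit} means that $M*M\lesssim M$. We will also use that, by Fubini's theorem and \eqref{basic},
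\begin{equation}\label{mix}
N(u)\le\int v^2\psi\left(\frac uv\right)d\sigma_N(v)=2\int_0^{|u|}N(t)\frac{dt}t\le2N(u).
\end{equation}

All our necessary conditions come from the next lemma.

\begin{lemma}\label{key}
Let $M,N\in\Oo$, $n\in\N$, $u:=M^{-1}(n)$ and $\delta>0$. Let $x_1,\dots,x_n$ be functions on a probability space such that $\int\psi\big(t\sum_{i\in S}\pm x_i\big)\ge\delta$ for all signs, whenever $M(t)|S|\ge n$. Put $W_t:=\sum_{i=1}^n\psi(tx_i)$. Then:
\begin{itemize}
\item[(i)] $\displaystyle\int\Big(1\wedge\frac{2W_t}{M(t)}\Big)\ge\delta$ for $0<t\le u$;
\item[(ii)] $\displaystyle\sum_{i=1}^n\int N(ux_i)\ge\frac\delta4(M*N)(u)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i): Let $1\le t\le u$ and $k:=\lceil n/M(t)\rceil$. Then $1\le k\le n$ and $k/n\le2/M(t)$. The average of $\psi(\sum_i\pm a_i)$ over the signs is at most $1\wedge\sum_ia_i^2=1\wedge\sum_i\psi(a_i)$. Hence $\delta\le\int\big(1\wedge\sum_{i\in S}\psi(tx_i)\big)$ whenever $|S|=k$. Averaging over such $S$ and using concavity, we get $\delta\le\int(1\wedge\frac knW_t)$, as required. If $t<1$, then $W_t/M(t)\ge W_1/M(1)$.

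(ii): By (i) we have $\int W_t\ge\frac\delta2M(t)$ for $t\le u$. Thus \eqref{mix} gives
$$\sum_{i=1}^n\int N(ux_i)\ge\frac12\int v^2\Big(\int W_{u/v}\Big)d\sigma_N(v)\ge\frac\delta4\int v^2M\left(\frac uv\right)d\sigma_N(v),$$
where at $v=\infty$ the integrands are understood as limits.
\end{proof}

For the constructions we discretize $\sigma_M$.

\begin{lemma}\label{beta}
Let $M\in\Oo$ with $L_M\ne L_2$. There is a decreasing sequence $(\beta_k)_{k\in\N}\subset(0,1]$ such that for all $N\in\Oo$ and $u\in\R$
$$\sum_k\beta_k^2\le2,\qquad M(u)\le\sum_k\psi(\beta_ku)\le3M(u),\qquad\sum_kN(\beta_ku)\le2(M*N)(u).$$
\end{lemma}
\begin{proof}
The measure $d\nu:=v^2d\sigma_M$ on $[1,\infty)$ is non-atomic and finite on bounded sets. By \eqref{mix} its total mass is infinite. Choose $1=v_1<v_2<\dots$ with $\nu[v_k,v_{k+1})=1$, and put $\beta_k:=1/v_k$. For every non-decreasing $\Phi\ge0$ we have
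$$\int\Phi(1/v)\,d\nu(v)\le\sum_k\Phi(\beta_k)\le\Phi(1)+\int\Phi(1/v)\,d\nu(v).$$
Apply this to $\Phi(t)=t^2$, $\Phi(t)=\psi(ut)$ and $\Phi(t)=N(ut)$, and use \eqref{conv} and \eqref{mix}.
\end{proof}

\begin{theorem}\label{pair}
For $M,N\in\Oo$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $L_M$ is isomorphic to a dispersed subspace of $L_N$;
\item[(ii)] $L_M$ is isomorphic to a quotient of a dispersed subspace of $L_N$;
\item[(iii)] $M*N\lesssim M$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is obvious.

(ii)$\Rightarrow$(iii): Let $E\subset L_N$ be dispersed, with $\int\psi(e)\ge\delta$ for $e\in\So_E$. Let $Q:E\to L_M$ be a surjection with $\|Q\|\le1$, and let $C\ge1$ be such that every $f$ has a preimage of norm at most $C\|f\|_M$. Fix $n$, put $u:=M^{-1}(n)$, and divide $[0,1]$ into equal intervals $I_1,\dots,I_n$. Since $\|\one_{I_i}\|_M=1/u$, there are $x_i\in E$ with $Qx_i=\one_{I_i}$ and $\|ux_i\|_N\le C$. In particular, $\int N(ux_i)\le C^2$. If $M(t)|S|\ge n$, then
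$$\Big\|t\sum_{i\in S}\pm x_i\Big\|_N\ge\Big\|t\sum_{i\in S}\pm\one_{I_i}\Big\|_M\ge1 .$$
So Lemma \ref{key} applies, and $(M*N)(M^{-1}(n))\le4C^2n/\delta$ for every $n$. Since $M*N$ increases and agrees with $M$ on $[0,1]$, (iii) follows.\medskip

(iii)$\Rightarrow$(i): If $L_M=L_2$, use the span of the Rademacher functions. Otherwise let $(\beta_k)$ be given by Lemma \ref{beta}. Let $t_k$ be uniform on $[0,1]$ and let $\varepsilon_k$ be random signs, all independent. Put
$$Jf:=\sum_{k}Y_k,\qquad Y_k:=\beta_k\varepsilon_kf(t_k).$$
Let $\|f\|_M=1$. By Lemma \ref{beta} and (iii),
$$1\le\sum_k\Ex\psi(Y_k)\le3\qquad\text{and}\qquad\sum_k\Ex N(Y_k)\le C,$$
where $C$ does not depend on $f$. The series converges almost surely by the three series theorem, and $\Ex\psi(Jf)\ge1/20$ by Lemma \ref{low}.

It remains to bound $\|Jf\|_N$. This is an instance of the Rosenthal-type inequality from \cite{js89}, and here it has a short proof. Let $Y'$ be the sum of the terms with $|Y_k|\le1$, and let $Y''$ be the sum of the other terms. Then $\Ex N(Y')\le\Ex (Y')^2\le3$. By \eqref{basic} and independence,
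$$\Ex N(Y'')\le\sum_k\Ex\Big[N(Y_k)\Big(1+\sum_{j\ne k}\one_{\{|Y_j|>1\}}\Big)\Big]\le4C .$$
Thus $\Ex N(Jf)\le6+8C$. So $J$ is bounded and satisfies \eqref{de}.
\end{proof}

\section{Rearrangement invariant spaces that split}\label{spl}

We can now answer the question from the introduction.

\begin{theorem}\label{orlicz}
For an order continuous Orlicz space $F$ on $[0,1]$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $F$ splits, and so satisfies all the conditions of Theorem \ref{equiv};
\item[(ii)] $F$ is a sum, not necessarily direct, of finitely many dispersed subspaces;
\item[(iii)] $F=L_M$, where $M\in\Oo$ and $M*M\lesssim M$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is obvious, and (iii)$\Rightarrow$(i) follows from Theorems \ref{pair} and \ref{equiv}.

(ii)$\Rightarrow$(iii): Let $F=E_1+\dots+E_n$ with each $E_k$ dispersed. By Proposition \ref{obs} and Lemma \ref{fund}, $F=L_M$ for some $M\in\Oo$. Juxtaposition is a dispersed embedding of $E_1\oplus\dots\oplus E_n$ into $F$. Hence $F$ is a quotient of one of its dispersed subspaces, and Theorem \ref{pair} applies.
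\end{proof}

\begin{corollary}\label{ex}
Let $F$ be an Orlicz space on $[0,1]$ whose Orlicz function is equivalent at infinity to $u^p(\log u)^{-\alpha}$. Then $F$ splits if and only if either $1<p<2$ and $\alpha>1$, or $p=2$ and $\alpha\ge0$.
\end{corollary}
\begin{proof}
The space $F$ is $2$-concave exactly when $p<2$, or $p=2$ and $\alpha\ge0$. So we only need to consider these cases, in which $F=L_M$ with $M\in\Oo$. Let $h(x):=(1+x)^{-\alpha}$, so that $\sigma_M(u,\infty]\asymp u^{p-2}h(\log u)$ for $u\ge1$.

If $p=2$, then $(M*M)(u)\le2u^2\sigma_M(\sqrt u,\infty]\lesssim M(u)$.

Let $p<2$. Replacing the measures in \eqref{conv} with measures that have equivalent tails changes the result by a bounded factor. We may therefore replace $\sigma_M$ with the probability measure whose density is proportional to $v^{p-3}h(\log v)$. For $x=\log u\ge0$ this gives
$$\frac{(M*M)(u)}{M(u)}\asymp1+\frac1{h(x)}\int_0^xh(x-y)h(y)\,dy\asymp1+\int_0^{x/2}h(y)\,dy .$$
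This is bounded iff $\alpha>1$. When $p=1$, convexity of the Orlicz function forces $\alpha\le0$.
\end{proof}

Apart from $L_2$, none of these spaces is isomorphic to a Hilbert space. We next show that every r.i.\ space that splits lies inside an Orlicz space that splits and has the same fundamental function.

\begin{theorem}\label{ri}
Let $F$ be an r.i.\ space that splits. Then there is $M\in\Oo$ with $M*M\lesssim M$ such that $F\subset L_M$ and the fundamental functions of $F$ and $L_M$ are equivalent.

Consequently, up to equivalence, the fundamental functions of the r.i.\ spaces that split are precisely the functions $1/M^{-1}(1/t)$, where $M\in\Oo$ and $M*M\lesssim M$.
\end{theorem}
\begin{proof}
By Proposition \ref{obs} we can take $M$ from Lemma \ref{fund}. Let $J\in\Lo(F)$ be a dispersed embedding. For $n\in\N$ divide $[0,1]$ into equal intervals $I_1,\dots,I_n$, and put $x_i:=J\one_{I_i}$. As the fundamental functions are equivalent, $x_1,\dots,x_n$ satisfy the assumption of Lemma \ref{key} with some $\delta>0$ independent of $n$.

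Let $f\ge0$ be a simple function with $\int M(f)=1$, and let $n\ge M(\|f\|_\infty)$. Let $\eta_1,\eta_2,\dots$ be independent symmetric random variables with $|\eta_i|$ distributed as $f$, and put $g_n:=\sum_{i\le n}\eta_i\one_{I_i}$. Fix $\omega\in[0,1]$. Lemma \ref{low}, followed by Jensen's inequality for the probability measure $M(f(s))\,ds$, yields
$$\Ex|Jg_n(\omega)|\ge\frac1{20}\Big(1\wedge\int W_{f(s)}(\omega)\,ds\Big)\ge\frac1{40}\int_{\{f>0\}}\Big(1\wedge\frac{2W_{f(s)}(\omega)}{M(f(s))}\Big)M(f(s))\,ds .$$
Integrating in $\omega$ and using part (i) of Lemma \ref{key}, we get $\|J\|\,\Ex\|g_n\|\ge\Ex\|Jg_n\|_1\ge\delta/40$. The functions $|g_n|$ take the same finitely many values as $f$. By the law of large numbers and order continuity, $\|g_n\|\to\|f\|$ almost surely and boundedly. Thus $\|f\|\ge\delta/(40\|J\|)$. Since simple functions are dense, $F\subset L_M$ continuously.

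Now, with $u:=M^{-1}(n)$, we have $\|ux_i\|_M\lesssim\|ux_i\|\lesssim u\|\one_{I_i}\|\lesssim1$. Part (ii) of Lemma \ref{key} gives $(M*M)(M^{-1}(n))\lesssim n$, and hence $M*M\lesssim M$. The last claim now follows from Theorem \ref{orlicz}.
\end{proof}

\begin{corollary}
$L_2$ is the only r.i.\ space that splits and whose fundamental function is equivalent to a power. In particular, no other order continuous Lorentz space $L_{p,q}$ splits.
\end{corollary}
\begin{proof}
By Theorem \ref{ri} and Corollary \ref{ex} such a space is contained in $L_2$. It also contains $L_2$, as does every $2$-concave r.i.\ space.
\end{proof}

Theorem \ref{ri} does not decide which r.i.\ spaces with a given fundamental function split.

\begin{question}
Is there an r.i.\ space that splits and is not an Orlicz space?
\end{question}

\section{Finite dimensional splittings}\label{fin}

The proof of Theorem \ref{equiv} depends on identifying $F$ with a space over a much larger probability space. In this section we show that splitting also occurs in each finite dimension. Let $L_M^n$ be $\R^n$, viewed as the space of step functions on $n$ equal intervals. Thus $\|x\|_M\le1$ iff $\sum_jM(x_j)\le n$, and $\|x\|_1=\frac1n\sum_j|x_j|$. We write $[n]:=\{1,\dots,n\}$. No constant below depends on $n$.

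Until Theorem \ref{finite} we assume that $M\in\Oo$, $M*M\lesssim M$ and $L_M\ne L_2$. Let $(\beta_k)$ be given by Lemma \ref{beta}, and let $M^*(v):=\sup_u(uv-M(u))$. From $M(u)\le u^2$ and $M(\beta u)\ge\beta^2M(u)$ we get $M^*(v)\ge v^2/4$ and $M^*(\beta v)\le\beta^2M^*(v)$, for $0<\beta\le1$. Together with Lemma \ref{beta} this gives
\begin{equation}\label{sums}
\sum_kM(\beta_ku)\lesssim M(u),\qquad\sum_kM^*(\beta_kv)\le2M^*(v),\qquad v^2\le4M^*(v).
\end{equation}
The space $L_M$ is reflexive by Theorem \ref{orlicz} and Proposition \ref{obs}, so $M^*$ satisfies the $\Delta_2$-condition at infinity. Fix $r\ge2$ such that $M^*(v)\lesssim v^r$ for $v\ge1$, and put $\gamma:=1/(2r)$.

Given $n$, choose $K$ with $\sum_{k>K}\beta_k^2\le1/(2n)$. Since $M(u)\ge u^2/n$ for $|u|\le n$, we have
\begin{equation}\label{trunc}
\tfrac12M(u)\le\sum_{k\le K}\psi(\beta_ku)\le3M(u),\qquad|u|\le n .
\end{equation}
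Let $\pi_1,\dots,\pi_K$ be uniform random permutations of $[n]$ and let $\varepsilon_{jk}$ be random signs, all independent. Define a random operator on $L_M^n$ by its values on the unit vectors:
$$Je_j:=\sum_{k\le K}\beta_k\varepsilon_{jk}e_{\pi_k(j)} .$$
We regard a pair $(j,k)\in[n]\times[K]$ as an \emph{edge} joining the column $j$ to the row $\pi_k(j)$.

\begin{lemma}\label{perm}
If $z_{ijk}\ge0$, then $\Ex\prod_{j,k}\big(1+z_{\pi_k(j)jk}\big)\le\exp\big(\frac3n\sum_{i,j,k}z_{ijk}\big)$.
\end{lemma}
\begin{proof}
By independence we may consider a single $k$. A random permutation takes prescribed values at $s$ given points with probability at most $(n-s)!/n!\le(3/n)^s$. Expanding the product, we see that its expectation is at most $\prod_j\big(1+\frac3n\sum_iz_{ijk}\big)$.
\end{proof}

\begin{lemma}\label{disc}
With probability at least $0.99$ the following holds for all $m\in[n]$. Put $\theta:=m/n$ and $L:=\log(e/\theta)$. If $S,I\subset[n]$ have at most $m$ elements, $\Gamma=\{(j,k),\ j\in S,\ k\le d_j\}$ for some integers $0\le d_j\le K$, and $t\in\{1,\gamma L\}$, then
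$$t\cdot\big|\{(j,k)\in\Gamma,\ \pi_k(j)\in I\}\big|\le3e^t\theta|\Gamma|+10mL .$$
\end{lemma}
\begin{proof}
We may assume that $|S|=|I|=m$. By Lemma \ref{perm}, the exponential of the left hand side has expectation at most $\exp(3(e^t-1)\theta|\Gamma|)$. So a single inequality fails with probability at most $\exp(-3\theta|\Gamma|-10mL)$. The sum of $e^{-3\theta|\Gamma|}$ over all $(d_j)_{j\in S}$ is at most $(1-e^{-3\theta})^{-m}\le e^{mL}$, and there are at most $e^{2mL}$ pairs $(S,I)$. The total probability of failure is at most $2\sum_me^{-7m}<0.01$.
\end{proof}

\begin{proposition}\label{upper}
There is $A\ge1$, depending only on $M$, such that $\Pb(\|J\|\le A)\ge0.9$.
\end{proposition}
\begin{proof}
Choose $\frac14$-nets, each of size at most $9^n$, in the unit balls of the Luxemburg norms $\|\cdot\|_M$ and $\|\cdot\|_{M^*}$ on $\R^n$. By Orlicz duality, $\|J\|$ is at most $2/n$ times the maximum of
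$$\Big|\sum_{j,k}\varepsilon_{jk}\beta_kx_jy_{\pi_k(j)}\Big|$$
over $x$ in the first net and $y$ in the second. For such $x$ and $y$ we have
\begin{equation}\label{xy}
\sum_jM(x_j)\le n,\qquad\sum_iM^*(y_i)\le n,\qquad\sum_iy_i^2\le4n .
\end{equation}
Call $\beta_k|x_jy_{\pi_k(j)}|$ the \emph{weight} of the edge $(j,k)$. An edge is \emph{light} if its weight is at most $1$, and \emph{heavy} otherwise.\medskip

\emph{Light edges.} Let $Z$ be their part of the sum. Since $\cosh w\le1+w^2$ for $|w|\le1$, Lemmas \ref{perm} and \ref{beta} and inequalities \eqref{basic} and \eqref{xy} give
$$\Ex e^{\pm Z}\le\exp\Big(\frac3n\sum_{i,j,k}\psi(\beta_kx_jy_i)\Big)\le\exp\Big(\frac9n\sum_{i,j}M(x_j)(1+y_i^2)\Big)\le e^{45n}.$$
Hence, with probability at least $0.99$, we have $|Z|\le60n$ for all pairs from the nets.\medskip

\emph{Heavy edges.} Assume that the conclusion of Lemma \ref{disc} holds both for $(\pi_k)$ and for $(\pi_k^{-1})$. We show that then the total weight of the heavy edges is $\lesssim n$ whenever \eqref{xy} holds. This will complete the proof. We may assume that $x,y\ge0$.

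Rank the columns in the decreasing order of $x_j$, and the rows in the decreasing order of $y_i$. For $0\le b\le\log_2n$ let $S_b$ and $I_b$ consist of the columns and the rows, respectively, with ranks in $[2^b,2^{b+1})$. Put
\begin{gather*}
X_b:=\max_{j\in S_b}x_j,\qquad Y_b:=\max_{i\in I_b}y_i,\qquad m_b:=2^{b+1}\wedge n,\\
\theta_b:=m_b/n,\qquad L_b:=\log(e/\theta_b),\qquad\Lambda_b:=e^{\gamma L_b}.
\end{gather*}
Then
\begin{equation}\label{blocks}
\sum_bm_bM(X_b)\le4n,\qquad\sum_bm_bM^*(Y_b)\le4n,\qquad\sum_bm_b(L_b\Lambda_b)^r\lesssim n .
\end{equation}
For the first two inequalities compare $X_b$ and $Y_b$ with the coordinates of rank in $(2^{b-1},2^b]$. The third holds because $m_b(L_b\Lambda_b)^r=n\sqrt{e\theta_b}\,L_b^r$.

Fix $b$, and drop the index from $m,\theta,L,\Lambda$. Consider first the edges joining $S_0\cup\dots\cup S_b$ to $I_b$. Call $\beta_kx_j$ the \emph{value} of an edge $(j,k)$. Let $q(\lambda)$ be the number of the edges under consideration with value greater than $\lambda$, and let $D(\lambda)$ be the number of all edges with value greater than $\lambda$. As $(\beta_k)$ decreases, Lemma \ref{disc} gives
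\begin{equation}\label{q}
t\,q(\lambda)\le3e^t\theta D(\lambda)+10mL,\qquad t\in\{1,\gamma L\}.
\end{equation}
We have $D(\Lambda)\le\sum_{j,k}\psi(\beta_kx_j/\Lambda)\le3\sum_jM(x_j/\Lambda)\le3n/\Lambda$. Taking $t=\gamma L$ we get $q(\Lambda)\le19m/\gamma$. By Young's inequality the total weight of these $q(\Lambda)$ edges is at most
$$\sum M(\beta_kx_j)+\frac{19}\gamma mM^*(Y_b),$$
where the sum runs over these edges only. Every edge occurs for at most one $b$. So by \eqref{sums} and \eqref{blocks} these quantities add up, over all $b$, to $\lesssim n$.

The other heavy edges under consideration have values in $(1/Y_b,\Lambda]$, and there are none if $Y_b=0$. By \eqref{q} with $t=1$, their total weight is at most
\begin{align*}
Y_b\int_0^\Lambda q(\lambda\vee Y_b^{-1})\,d\lambda&\le9\theta\sum_{j,k}\beta_kx_jY_b\one_{\{\beta_kx_jY_b>1\}}+10mL\Lambda Y_b\\
&\le9\theta\sum_{j,k}M(\beta_kx_jY_b)+10m\big(M(L\Lambda)+M^*(Y_b)\big)\\
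&\lesssim m(1+Y_b^2)+m(L\Lambda)^r+mM^*(Y_b).
\end{align*}
In the last step we used \eqref{sums}, \eqref{basic} and \eqref{xy}. By \eqref{sums} and \eqref{blocks} the sum over $b$ is again $\lesssim n$.

Every edge not yet counted joins $S_b$ to $I_0\cup\dots\cup I_b$, for some $b$. We repeat the argument with rows and columns interchanged. Edges are now labelled by $(i,k)$, where $i=\pi_k(j)$, the value of an edge is $\beta_ky_i$, and \eqref{q} follows from Lemma \ref{disc} for $(\pi_k^{-1})$. Here $D(\Lambda)\le\Lambda^{-2}\sum_{i,k}\beta_k^2y_i^2\le8n/\Lambda$, so $q(\Lambda)\le34m/\gamma$. The edges with value greater than $\Lambda$ have total weight at most
$$\sum M^*(\beta_ky_i)+\frac{34}\gamma mM(X_b),$$
where the sum runs over these edges only. The other heavy edges have total weight at most
\begin{align*}
9\theta\sum_{i,k}M(\beta_kX_by_i)+10mL\Lambda X_b&\lesssim\theta M(X_b)\sum_i(1+y_i^2)+m\big(M(X_b)+M^*(L\Lambda)\big)\\
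&\lesssim mM(X_b)+m(L\Lambda)^r .
\end{align*}
By \eqref{sums} and \eqref{blocks} both contributions add up, over all $b$, to $\lesssim n$.
\end{proof}

\begin{proposition}\label{lower}
There is an absolute constant $c\in(0,1)$ such that $\Pb(\|Jx\|_1<c)\le2e^{-cn}$ whenever $\|x\|_M=1$.
\end{proposition}
\begin{proof}
Let $V_i$ be the sum of $\psi(\beta_kx_j)$ over the edges $(j,k)$ with $\pi_k(j)=i$. Since $|x_j|\le n$, \eqref{trunc} gives $n/2\le\sum_iV_i\le3n$. Hence $B:=\{i,\ V_i\ge1/4\}$ satisfies $\sum_{i\in B}V_i\ge n/4$.

Let $0<\theta<1$. For a fixed $I\subset[n]$ with $|I|\le\theta n$, Lemma \ref{perm} and the inequality $e^\psi\le1+2\psi$ give $\Ex\exp\big(\sum_{i\in I}V_i\big)\le e^{18\theta n}$. There are at most $(e/\theta)^{\theta n}$ such sets. So for a small absolute constant $\theta$,
$$\Pb(|B|\le\theta n)\le(e/\theta)^{\theta n}e^{18\theta n-n/4}\le e^{-n/8}.$$
Condition on permutations for which $|B|>\theta n$. The variables $\psi((Jx)_i)$ are then independent and take values in $[0,1]$. By Lemma \ref{low} their expectations add up to at least $\theta n/80$. By Hoeffding's inequality, $\|Jx\|_1\ge\frac1n\sum_i\psi((Jx)_i)\ge\theta/160$ outside an event of probability at most $\exp(-2n(\theta/160)^2)$.
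\end{proof}

We now drop the standing assumptions on $M$.

\begin{theorem}\label{finite}
For $M\in\Oo$ with $L_M\ne L_1$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $L_M$ splits, i.e.\ $M*M\lesssim M$;
\item[(ii)] There is $C$ such that for every $n$ there is $U\in\Lo(L_M^n)$ with $\|U-\Id\|\le\frac12$ and $\|x\|_M\le C(\|x\|_1+\|Ux\|_1)$ for all $x$;
\item[(iii)] There is $C$ such that for every $n$ there is a projection $P\in\Lo(L_M^{2n})$ of rank $n$ with $\|P\|\le C$ and $\|x\|_M\le C\|x\|_1$ for all $x$ in the range or in the kernel of $P$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): It suffices to find $J\in\Lo(L_M^n)$ with $\|J\|\le A$ and $\|x\|_M\lesssim\|x\|_1+\|Jx\|_1$, where $A$ does not depend on $n$. Then $U:=\Id+J/(2A)$ works. If $L_M=L_2$, Kashin's theorem \cite{kas} provides an orthogonal matrix $J$ with this property. For bounded $n$ we can take $J=0$. So let $L_M\ne L_2$, let $n$ be large, and let $J$, $A$ and $c$ be as above.

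Call a vector \emph{sparse} if it has at most $\delta n$ non-zero coordinates. The sparse vectors of norm one admit a $\frac c{2A}$-net of size at most $(e/\delta)^{\delta n}(6A/c)^{\delta n}$. Fix $\delta\in(0,1)$ so that this is at most $e^{cn/2}$. By Propositions \ref{upper} and \ref{lower}, some realization of $J$ satisfies $\|J\|\le A$, and $\|Jx\|_1\ge c$ on the net. Then $\|Jx\|_1\ge\frac c2\|x\|_M$ for all sparse $x$.

By Markov's inequality any $x$ can be written as $x'+x''$, where $x'$ is sparse and $\|x''\|_M\le\|x''\|_\infty\le\|x\|_1/\delta$. Therefore
$$\|x\|_M\le\frac2c\|Jx'\|_1+\frac{\|x\|_1}\delta\le\frac2c\|Jx\|_1+\Big(\frac{2A}c+1\Big)\frac{\|x\|_1}\delta .$$

(ii)$\Rightarrow$(iii): For $x,y\in\R^n$ we have $\|(x,y)\|_M\le\|x\|_M\vee\|y\|_M\le2\|(x,y)\|_M$. The operator $P(x,y):=\frac12(x+U^{-1}y,\ Ux+y)$ projects onto the graph of $U$ along the graph of $-U$, and has the required properties.\medskip

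(iii)$\Rightarrow$(i): Define $T:L_M^{2n}\to L_M^{4n}$ by $Ta:=(Pa,\ a-Pa)$. If $\|a\|_M=1$, then $\|Ta\|_M\le1+C$ and $\|Ta\|_1\ge1/(2C)$. Since $L_M\ne L_1$, we have $M(u)/u\to\infty$, and so bounded subsets of $L_M$ are uniformly integrable. Hence $\int\psi(Ta)\ge\delta$, where $\delta>0$ depends only on $M$ and $C$. Apply part (ii) of Lemma \ref{key} to $x_i:=Te_i$, with $2n$ in place of $n$. We get $(M*M)(M^{-1}(2n))\lesssim n$ for all $n$, and so $M*M\lesssim M$.
\end{proof}

The number $\frac12$ in (ii) can be replaced with any $\varepsilon>0$, at the expense of $C$. So the projections in (iii) can be chosen with norms arbitrarily close to $1$.

\end{document}
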